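# Repeated Auctions with Many Bidders: The Least Spending That Deters Speculative Forks in DAOs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eschenbaum and Greber show that a decentralized autonomous organization (DAO) which auctions its shares can deter speculative forks by spending its treasury fast enough. We determine how little spending suffices, asymptotically in the number $n$ of regular bidders, when speculators bid once, have rational expectations and may be arbitrarily patient. Let $\kappa$ be the forking threshold, and let $\tau$ be the exit tax plus the long-run spending rate, in units of order $1/n$. Among rules under which neither spending nor saving falls as the treasury grows, the frontier of deterrence is $n^{-\kappa}+e^{-2-\tau}=1$. On one side, a cap on the treasury per share makes a fork exponentially unlikely in the size of the DAO. On the other, every such rule is forked with probability tending to one as horizon and patience grow. Proportional spending paths fixed in advance have a strictly worse frontier, which we also determine and which harmonic decay attains. The results hold in every equilibrium and for every valuation density that is positive and continuous on $[0,1]$.

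**Keywords:** DAOs, repeated auctions, treasury spending, lower bounds

## 1 Introduction

The Nouns DAO sells one governance share (a "noun") per day. Holders of a large enough fraction of the nouns may fork and leave with their part of the treasury. This protects minorities, but it also attracts speculators who buy only to redeem. The DAO can respond by raising the forking threshold, taxing exits or spending the treasury. The first two weaken the protection, and the third uses up the funds being protected.

Eschenbaum and Greber model this situation in [6]. Their Proposition 3 states that some exponentially decaying spending path prevents forks. It does not say how much must be spent, or whether another rule would be cheaper. In this paper, we answer both questions for auctions with many bidders, asking for protection at every horizon and every discount factor.

We write the threshold as $\kappa=K/\ln n$ and measure tax and spending together by a cost $\tau$. For speculators who bid once and have rational expectations, we prove matching upper and lower bounds as $n\to\infty$.

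- For *regular* rules, under which spending and saving are both nondecreasing in the treasury, the critical value of $K$ is $-\ln(1-e^{-2-\tau})$. A cap on the treasury per noun attains it. At zero cost it is about $0.145$.
- For *paths*, which spend a predetermined fraction of the treasury in each period, the critical value is strictly larger. A harmonically decaying path attains it. At zero cost it is $\sqrt2-\ln(1+\sqrt2)\approx0.533$. Below this value, and without a tax, every exponentially decaying path fails against sufficiently patient speculators.

An example shows that the first lower bound is false without regularity.

Our work belongs to the literature on auctions with speculators, such as Garratt and Tröger [8], and its closest predecessor is [6]. The mathematics is closest to dynamic crowdfunding. Alaei, Malekian and Mostagir [1] introduce anticipatory random walks and show that a campaign can fail despite sufficient demand, because backers fear that later backers will not pledge. That cascade also drives our results. Related dynamics are studied in [2, 3, 5], and interventions that encourage success in [4]. In our setting, the reward is financed by the auction prices, the target grows with every sale, and the designer seeks the cheapest way to make coordination fail. We know of no earlier lower bound for this design problem.

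We borrow the idea of spreading behavior outward from a region where it is dominant from the literature on dynamic coordination, see Frankel and Pauzner [7]. The exponential supermartingales and the change of measure in our proofs are classical tools of Lundberg and Cramér.

Section 2 sets up the game, and Section 3 collects the tools. Section 4 gives the two frontiers. Section 5 treats vesting and irregular rules, and Section 6 concludes. The appendix contains the proofs.

## 2 Model Setup

We use the game of [6] with pro-rata redemption, a tax and spending. Dates are indexed by the number $m$ of nouns and run from $N\ge1$ to $N+T$. At date $m$, the treasury is $S_m$ and speculators hold $A_m$ nouns. Initially $S_N\ge0$ and $A_N=0$.

Between dates $m$ and $m+1$, one noun is sold in an English auction among $n\ge2$ regular bidders ("nouners") and one new speculator. Valuations of nouners are independent across bidders and auctions. Their distribution $F$ is supported on $[0,1]$ and has a positive continuous density $f$ there. As in [6, Lemma 1], nouners bid their valuations. Let $Y_1\ge Y_2$ be the two highest, and let $\bar p=\mathbb E[Y_2]$.

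The speculator chooses one drop-out price in $[0,1]$ and wins if it exceeds $Y_1$. The price $p$ is the second-highest bid, and
$$S_{m+1}=S_m-z_m(S_m)+p,$$
where $z_m(S)\in[0,S]$ is a publicly known spending rule. A fork occurs, and the game ends, as soon as $A_m\ge\kappa m$. Each noun held by a speculator then pays $V_m=cS_m/m$, where $1-c\in[0,1)$ is the tax. Without a fork it pays nothing. The discount factor is $\delta\in(0,1)$.

The public history records winners, prices and the losers' drop-out prices. In an *equilibrium*, each speculator's possibly random bid maximizes her expected discounted profit at every history, given the strategies of later speculators. Here we depart from [6], where redemption is valued at an expected fork date. Our speculators use the actual equilibrium distribution of that date, including the chance that no fork occurs.

A *design* consists of $\kappa\in(0,1)$, $c$ and a spending rule. The rule is *regular* if $z_m(S)$ and $S-z_m(S)$ are nondecreasing in $S$. It is a *path* if $z_m(S)=k_mS$ for numbers $k_m\in[0,1]$. Every path is regular.

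We measure spending along the reference trajectory on which every auction yields $\bar p$:
$$\hat S_N=S_N,\qquad \hat S_{m+1}=\hat S_m-z_m(\hat S_m)+\bar p .$$
For a general rule, put $k_m=z_m(\hat S_m)/\hat S_m$, with $0/0=0$. With $\nu=nf(1)$, the *spending rate* and the *cost* of a design are
$$\sigma=\liminf_{m\to\infty}\frac1{\ln m}\sum_{j=N}^mk_j\qquad\text{and}\qquad\nu(1-c+\sigma).$$
For example, $k_m=\sigma/m$ spends the fraction $\sigma/(1+\sigma)$ of revenue in the long run.

A design is *vulnerable* if, for every $\zeta>0$, there are $T_0$ and $\delta_0<1$ such that, whenever $T\ge T_0$ and $\delta\ge\delta_0$, every equilibrium forks with probability at least $1-\zeta$.

## 3 Preliminaries

With many bidders, prices are close to one. We call $\nu(1-v)$ the *gap* of an amount $v$, so higher amounts have smaller gaps. We write $X_1\le X_2$ for the gaps of $Y_1,Y_2$, and $\beta$, $x$, $g_m$ for the gaps of the speculator's bid, the price and $V_m$. Let $I=\mathbf 1\{X_1>\beta\}$ indicate a speculator's win. Then $x=X_1$ if $I=1$, and $x=\min\{X_2,\beta\}$ otherwise. In both cases,
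$$\max\{X_1,\min\{X_2,\beta\}\}\le x\le X_2. \tag{1}$$

Put $\mu=\mathbb E[X_2]$, $a_m=A_m/m$ and $\gamma=\min f/f(1)$. Let $\pi_\beta$ be the measure with density $xe^{-x}$ on $[0,\beta)$ and an atom of mass $\beta e^{-\beta}$ at $\beta$. Its total mass is $1-e^{-\beta}$. Unless stated otherwise, limits are taken as $n\to\infty$, and constants depend only on $F$ and on the parameters fixed in the statement at hand.

**Lemma 1 (Top Valuations).**

*i. The hazard rate of $X_1$ is at least $\gamma$, and it is $1+o(1)$ uniformly on $[0,\sqrt n]$.*

*ii. The density of $X_2$ tends to $xe^{-x}$, $\Pr[X_2>x]\le2e^{-\gamma x/4}$, and $\mu\to2$. For fixed $b<1$, $\mathbb E[e^{bX_2};X_2\le\sqrt n]$ is bounded.*

*iii. On the event $X_1\le\beta$, the law of $\min\{X_2,\beta\}$ has density $1+o(1)$ with respect to $\pi_\beta$, uniformly for bounded $\beta$.*

*Proof.* See Appendix B.1.

Thus $\pi_\beta$ describes the price in auctions that the speculator loses. At a given history, let $w(x)$ be the gap of her expected discounted redemption payment if she wins at price gap $x$. Her payoff is
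$$\nu^{-1}\,\mathbb E[X_1-w(X_1);\,X_1>\beta]. \tag{2}$$

**Lemma 2 (Bidding).** *An equilibrium exists. In any equilibrium and at any history:*

*i. If $w(x)\ge\underline w$ for all $x$, every optimal bid has $\beta\ge\underline w$.*

*ii. Fix $\rho\in(0,1)$, let $n$ be large, and suppose that redemption payments cannot exceed one. A bid with $\beta<\ln n$ is not optimal if, conditional on winning with it, the probability of no fork is at least $n^{-\rho}$.*

*Proof.* See Appendix B.2.

A speculator stakes almost a whole unit to earn a margin of order $1/n$. Part ii says that a small doubt about the fork is therefore enough to deter her.

We next define the two frontiers. For $b\in(0,1]$ and $\tau\ge0$, let
$$H(\beta,b)=-\ln\int e^{b(x-\beta)}\,\pi_\beta(dx),$$
$$\Gamma_{\rm path}(b)=\min_{\beta>0}H(\beta,b),\qquad\Gamma_{\rm cap}(b)=\min_{\beta>0}\big[b(\beta-2)-\ln(1-e^{-\beta})\big],$$
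$$K_{\rm path}(\tau)=\max_{0<b\le1}\big[\Gamma_{\rm path}(b)-b\tau\big],\qquad K_{\rm cap}(\tau)=-\ln(1-e^{-2-\tau}).$$
Let $\bar x(\beta,b)$ be the mean of the probability measure proportional to $e^{bx}\pi_\beta(dx)$.

**Lemma 3 (Frontiers).** *These extrema are attained, and $\Gamma_{\rm path}$ is continuous. Moreover:*

*i. If $b_*$ attains $K_{\rm path}(\tau)$ and $\beta_*$ attains $\Gamma_{\rm path}(b_*)$, then $\sqrt2\le\beta_*<2+\tau$. With $\bar x_*=\bar x(\beta_*,b_*)$,*
$$K_{\rm path}(\tau)=(\beta_*-\tau-\bar x_*)^++H(\beta_*,b_*)-b_*(\beta_*-\bar x_*).\tag{3}$$

*ii. $\Gamma_{\rm cap}<\Gamma_{\rm path}$, and $K_{\rm cap}(\tau)=\Gamma_{\rm cap}(b)-b\tau$ at $b=1/(e^{2+\tau}-1)$. Hence $K_{\rm cap}<K_{\rm path}$.*

*iii. For $0\le\tau\le(2-\sqrt2)/3$, we have $K_{\rm path}(\tau)=\sqrt2-\ln(1+\sqrt2)-\tau$.*

*Proof.* See Appendix B.3.

Both lower bounds come from our last preliminary result.

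**Lemma 4 (Contagion).** *Fix $b\in(0,1)$, $\tau\ge0$, $K>0$ and $\Gamma>K+b\tau$. Let $n$ be large and $\kappa\le K/\ln n$. Let $s_m\ge0$ be numbers with $\liminf_m(\ln m)^{-1}\sum_{j=N}^m s_j\le\tau$. Suppose that there are functions $h_m$ and $\tilde x$ of the public histories at dates $m$ and $m+1$, respectively, such that at every history and for every bid:*

*(a) $h_m\ge\max\{g_m,0\}$;*

*(b) $(m+1)h_{m+1}\le mh_m+\tilde x+(m+1)s_m$ and $\tilde x\le x+3$;*

*(c) $\mathbb E[(1-I)e^{b(\tilde x-\beta)}]\le e^{-\Gamma}$.*

*Then the design is vulnerable.*

*Proof.* See Appendix B.4.

The process $h_m$ is the gap of a cautious estimate of the redemption value, and $s_m$ is the leakage through tax and spending. Speculators close to the threshold bid nearly the redemption value. This makes speculators slightly further away confident enough to do the same. The condition $\Gamma>K+b\tau$ ensures that confidence spreads backward in time faster than dilution and leakage erode it.

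## 4 Main Results

For a target spending rate $\sigma\ge0$, put $R=\bar p/(1+\sigma)$. Our first mechanism limits the treasury per noun.

**Mechanism 1 (Cap).** $z_m(S)=(S-mR)^+$.

This rule is regular. On the reference trajectory, $k_m=\sigma/(m+\sigma)$ for all large $m$, so its spending rate is $\sigma$.

**Proposition 1 (Regular Rules).** *Fix $\tau\ge0$ and $K>0$. There are $n_0$ and $C$, depending only on $F,\tau,K$, such that the following holds for all $n\ge n_0$, $N\ge1$ and $S_N\ge0$.*

*i. If $K<K_{\rm cap}(\tau)$, every design with a regular rule, cost at most $\tau$ and $\kappa\le K/\ln n$ is vulnerable.*

*ii. If $K>K_{\rm cap}(\tau)$, consider Mechanism 1 with $\nu(1-c+\sigma)=\tau$ and $\kappa\ge K/\ln n$. For all $T$ and $\delta$, every equilibrium forks with probability at most $Ce^{-\kappa N/C}$.*

*Proof.* See Appendix B.5.

The frontier has a simple interpretation. A speculator who bids the redemption value $cR$ wins with probability about $e^{-2-\tau}$. Her win is undone by dilution if nouners take the next $1/\kappa$ auctions, which has probability about $(1-e^{-2-\tau})^{1/\kappa}$. Speculation unravels when this risk exceeds her margin of order $1/n$. Part i shows that no regular rule does better, however it times its spending.

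Counting expected wins at these bids, as in [6, Lemma 2], would call for a threshold above $e^{-2-\tau}$. The threshold actually needed is smaller by a factor of order $\ln n$.

The spending considered in Proposition 3 of [6] is a path. Within that class, the following mechanism is asymptotically optimal.

**Mechanism 2 (Harmonic path).** Choose $k_N$ so that $k_NS_N=(S_N-NR)^+$, and set $k_m=\sigma/m$ for $m>N$.

**Proposition 2 (Paths).** *Fix $\tau\ge0$ and $K>0$. There are $n_0$ and $C$, depending only on $F,\tau,K$, such that the following holds for all $n\ge n_0$, $N\ge1$ and $S_N\ge0$.*

*i. If $K<K_{\rm path}(\tau)$, every design with a path, cost at most $\tau$ and $\kappa\le K/\ln n$ is vulnerable.*

*ii. If $K>K_{\rm path}(\tau)$, consider Mechanism 2 with $\nu(1-c+\sigma)=\tau$ and $\kappa\ge K/\ln n$. For all $T$ and $\delta$, every equilibrium forks with probability at most $Ce^{-\kappa N/C}$.*

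*Proof.* See Appendix B.6.

Paths do worse because a losing speculator's bid acts as a reserve price. A run of nouner wins dilutes the speculators, but it also enriches the treasury and so encourages later ones. The cap removes this compensation. In both classes, tax and spending enter the frontier only through their sum. Table 1 in the appendix compares the frontiers.

**Corollary 1 (Exponential Decay).** *Let $c=1$, fix $0<K<\sqrt2-\ln(1+\sqrt2)$, and let $\kappa=K/\ln n$ with $n$ large. Every path $k_m=ke^{-\lambda(m-N)}$ with $k\in(0,1)$ and $\lambda>0$ is vulnerable, even if the treasury starts empty. If also $K>-\ln(1-e^{-2})$, then under the zero-cost cap every equilibrium forks with probability at most $Ce^{-\kappa N/C}$, for all $T$ and $\delta$.*

*Proof.* See Appendix B.7.

Proposition 3 of [6] takes the horizon and the discount factor as given. Corollary 1 shows that, under rational expectations, its family of paths cannot provide a guarantee that is uniform in them.

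## 5 Extensions

### 5.1 Time Delay

Eschenbaum and Greber also consider paying redemptions after a delay. This has no effect on our frontiers, because they concern arbitrarily patient speculators.

**Corollary 2 (Vesting).** *Propositions 1 and 2 remain true if redemption payments are delayed by any fixed number of periods.*

*Proof.* See Appendix B.7.

### 5.2 Irregular Rules

Speculators raise prices, so the treasury reveals their presence. A DAO that can commit to spending everything in response escapes the lower bound.

**Proposition 3 (Trigger).** *Fix any $n\ge2$ and $\kappa\in(0,1)$, and let $c=1$ and $S_N=N\bar p$. There are $\varepsilon,C>0$, depending only on $F,n,\kappa$, such that the rule*
$$z_m(S)=S\cdot\mathbf 1\{|S/m-\bar p|>\varepsilon\}$$
*has cost zero and, for all $N,T,\delta$, every equilibrium forks with probability at most $Ce^{-N/C}$.*

*Proof.* See Appendix B.8.

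Regularity therefore cannot be dropped from Proposition 1.i. The trigger needs a much stronger commitment than the cap, since it empties the treasury permanently after a sustained rise in revenue.

## 6 Conclusion

For auctions with many bidders, we have determined the least tax and spending that deter arbitrarily patient speculators, both for regular rules and for paths. A cap on the treasury per noun is asymptotically optimal in the first class, and harmonic decay in the second. At zero cost, the cap permits a threshold about $3.7$ times lower than any path.

The frontiers are asymptotic. We have not optimized $n_0$, and we make no claim for parameters exactly on a frontier. We also keep the assumption that each speculator bids once. A single buyer who bids in many auctions would face a different coordination problem.

## Appendix A. Tables

| $\tau$ | 0 | 0.20 | 0.35 | 0.59 | 1.04 | 2.17 |
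|---|---|---|---|---|---|---|
| $b_*$ | 1 | 1 | 0.5 | 0.25 | 0.1 | 0.02 |
| $K_{\rm path}$ | 0.533 | 0.338 | 0.226 | 0.143 | 0.072 | 0.018 |
| $K_{\rm cap}$ | 0.145 | 0.118 | 0.100 | 0.078 | 0.049 | 0.016 |

**Table 1.** Critical values of $\kappa\ln n$. After the first column, entries are computed at $\tau=\Gamma_{\rm path}'(b_*)$ and then rounded.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Put $y=1-x/\nu$ and $s=n(1-F(y))$. Then $s\ge\gamma x$, and $s=(1+o(1))x$ uniformly for $x\le\sqrt n$. Since $\Pr[X_1>x]=F(y)^n$, the hazard rate of $X_1$ is $f(y)/(f(1)F(y))$. This proves i.

Next,
$$\Pr[X_2>x]\le(1+s)(1-s/n)^{n-1}\le(1+s)e^{-s/2}\le2e^{-s/4}.$$
The density of $X_2$ at $x$ and the probability $\Pr[X_1\le x<X_2]$ are, respectively,
$$\frac{n-1}n\,\frac{f(y)}{f(1)}\,s(1-s/n)^{n-2}\qquad\text{and}\qquad s(1-s/n)^{n-1}.$$
Both equal $(1+o(1))xe^{-(1+o(1))x}$ uniformly on $(0,\sqrt n]$. With the tail bound, this gives ii and iii. ∎

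### B.2 Proof of Lemma 2

Payoff (2) is continuous in $\beta\in[0,\nu]$ and measurable in the history. Choosing its largest maximizer by backward induction gives an equilibrium.

For i, a bid with $\beta<\underline w$ differs from the bid with gap $\underline w$ only by additional wins with $X_1\le\underline w$. These have positive probability and almost surely lose money.

For ii, Lemma 1.i shows that the expected price conditional on winning is at least $1-(\ln n+1/\gamma)/\nu$. The expected payment is at most $1-n^{-\rho}$, which is smaller for large $n$. Bidding zero is strictly better. ∎

### B.3 Proof of Lemma 3

Let $J=\int_0^\beta xe^{(1-b)(\beta-x)}dx$. Then $H=\beta-\ln(\beta+J)$ and $\partial_\beta J=\beta+(1-b)J$, so
$$\partial_\beta H=\frac{bJ-1}{\beta+J}.$$
Thus $H(\cdot,b)$ has a unique minimizer $\beta(b)$, given by $J=1/b$, and it is smooth in $b$. At $\beta=\sqrt2$,
$$J=\sum_{k\ge0}(1-b)^k\frac{2^{(k+2)/2}}{(k+2)!}\le\frac1b,$$
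with equality if $b=1$. Hence $\beta(b)\ge\sqrt2=\beta(1)$. Also $J\le e^\beta$, so $\beta(b)\to\infty$ as $b\to0$.

We show that $\bar x=\bar x(\beta(b),b)<2$. This is clear for $b=1$. For $b<1$, integration by parts gives, at $\beta=\beta(b)$,
$$\bar x=\frac{2/b-b\beta^2}{(1-b)(\beta+1/b)}.$$
So $\bar x<2$ is equivalent to $2<2(1-b)\beta+b\beta^2$, which follows from $\beta\ge\sqrt2$.

i. By the envelope theorem, $\Gamma_{\rm path}'(b)=\beta(b)-\bar x$, which tends to infinity as $b\to0$. A maximizer $b_*\in(0,1]$ therefore exists. It satisfies $\beta_*-\bar x_*-\tau\ge0$, with equality unless $b_*=1$. This gives (3). Either $\beta_*=\sqrt2$ or $\beta_*=\bar x_*+\tau$, so $\beta_*<2+\tau$.

ii. For fixed $\beta$, the function $b\mapsto\ln\int e^{bx}d\pi_\beta$ is convex with derivative $\bar x(\beta,b)$. It is therefore at most $\ln(1-e^{-\beta})+b\bar x(\beta,b)$. At $\beta=\beta(b)$, this and $\bar x<2$ yield
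$$\Gamma_{\rm path}(b)>b(\beta-2)-\ln(1-e^{-\beta})\ge\Gamma_{\rm cap}(b).$$
The convex function defining $\Gamma_{\rm cap}(b)$ is minimized where $b=1/(e^\beta-1)$. Taking $\beta=2+\tau$ gives the rest.

iii. As a minimum of concave functions, $\Gamma_{\rm path}$ is concave. Direct computation gives $\Gamma_{\rm path}(1)=\sqrt2-\ln(1+\sqrt2)$ and $\Gamma_{\rm path}'(1)=(2-\sqrt2)/3$. ∎

### B.4 Proof of Lemma 4

**Constants.** Choose $\varepsilon\in(0,1)$ with $K':=(1+\varepsilon)K\le\Gamma-b\tau-4\varepsilon$. Put
$$\theta=(1+\varepsilon)\ln n,\qquad\eta=b\tau+\varepsilon,\qquad\lambda=\gamma/8,\qquad Q=\max\{2,4\tau/\varepsilon\}.$$
Then $\theta\kappa\le K'$. Since $\eta>b\tau(1+2/Q)$, there is a positive integer $\Lambda$ such that $\Omega=(\Lambda+2)\tau\ln2+1$ satisfies
$$\eta(\Lambda\ln2-1)\ge b(1+2/Q)\Omega+K'+8.\tag{4}$$
Let the constant $C_1$ bound $e^{\Gamma+3}\mathbb E[e^{bX_2};X_2\le\sqrt n]$. Choose $\bar h\ge7+Q\Omega$ with $C_1e^{-b\bar h}\le e^{-\varepsilon}$, and put $C_2=2\bar he^{\bar h+\Omega+1}$. All requirements on $n$ below involve only these constants. In particular, we take $n$ so large that $\mu\le3$ and $C_2\kappa\le\varepsilon/8$.

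**Step 1: a window with little leakage.** Set $s_j=0$ for $j<N$, and let
$$\omega_i=\sum_{j<2^i}\frac{j+1}{2^i}s_j+\sum_{2^i\le j<2^{i+\Lambda}}s_j .$$
Then $\sum_{i\le l}\omega_i\le(\Lambda+2)\sum_{j<2^{l+\Lambda}}s_j$. By the assumption on $s_j$, infinitely many $i$ have $\omega_i\le\Omega$. Take such an $i$, and put $m_1=2^i$ and $m_2=2^{i+\Lambda}$. We take $m_1\ge\max\{N,Q\}$ large, then $T\ge m_2$ and $\delta$ close to one, so that
$$\frac{\nu+3+Q\Omega+C_2}{m_1}+C_2\kappa+\nu(1-\delta^{m_2})\le\frac\varepsilon4.\tag{5}$$

Speculators anticipate imminent leakage. To account for it, define for $m_1\le m\le m_2$
$$d_m=\sum_{j=m}^{m_2-1}(m/j)^Qs_j\in[0,\Omega],\qquad r_m=h_m+d_m .$$
We have $s_m+d_{m+1}-d_m=\big(1-(\tfrac m{m+1})^Q\big)d_{m+1}\le Q\Omega/(m+1)$. With (b), this gives
$$(m+1)(r_{m+1}-r_m)\le\tilde x-h_m+Q\Omega.\tag{6}$$
Since $\sum_{m\le j}m^{Q-1}\le2j^Q/Q$ for $j\ge Q$, we also have
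$$\sum_{m=m_1}^{m_2-1}\frac{d_m}{m+1}\le\frac2Q\sum_{j=m_1}^{m_2-1}s_j.\tag{7}$$

**Step 2: a potential.** Define
$$\psi_{m_2}=K',\qquad\psi_{m+1}-\psi_m=\frac{\eta-bd_m}{m+1}-bs_m,\qquad\Phi_m=m(\theta a_m-bh_m-\psi_m).$$
Call a history at a date in $[m_1,m_2]$ *active* if no fork has occurred and $\Phi_m\ge0$. An active history has $\psi_m<K'-bh_m$. In particular, no history at date $m_2$ is active. At an active history, (b) gives
$$\Delta:=\Phi_{m+1}-\Phi_m\ge\theta I-b\tilde x-\psi_m-\eta+bd_m\ge\theta I-b(\tilde x-r_m)-\Gamma+3\varepsilon.\tag{8}$$

Fix an equilibrium. We prove the following by backward induction.

*Claim. At every active history with $h_m\le\bar h$, every optimal bid has $\beta\le r_m+\varepsilon$.*

**Step 3: two consequences.** Suppose that the claim holds from date $m$ on. Starting from any history at date $m$, let $\varsigma\in[m,m_2]$ be the first date at which the history is not active. Say that speculation *fails* if there is no fork at date $\varsigma$, in which case $\Phi_\varsigma<0$. With $u(\phi)=\min\{1,e^{-\phi}+n^{-2}e^{-\lambda\phi}\}$, we show that
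$$\Pr[\text{failure}]\le u(\Phi_m),\qquad\mathbb E[h_\varsigma]\le r_m+C_2(\kappa+1/m_1).\tag{9}$$

At an active history, we have $\mathbb E[e^{-\Delta};X_2\le\sqrt n]\le e^{-\varepsilon}$. Indeed, if $h_m>\bar h$, then (8) bounds the left side by $C_1e^{-b\bar h}$. If $h_m\le\bar h$, losses contribute at most $e^{-2\varepsilon}$ by the claim and (c), and wins contribute at most $C_1e^{-\theta}=o(1)$.

Jensen's inequality now gives $\mathbb E[e^{-\lambda\Delta};X_2\le\sqrt n]\le e^{-\lambda\varepsilon}$. Since $-\Delta\le X_2+\Gamma+3$, Lemma 1.ii gives $\mathbb E[e^{-\lambda\Delta};X_2>\sqrt n]\le n^{-3}$. On the event $X_2>\sqrt n$, we use $\min\{1,e^{-\phi}\}\le e^{-\lambda\phi}$. Altogether,
$$\mathbb E[u(\Phi_{m+1})]\le e^{-\Phi_m}+e^{-\lambda\Phi_m}\big[n^{-3}+n^{-2}(e^{-\lambda\varepsilon}+n^{-3})\big].$$
The bracket is at most $n^{-2}$ for large $n$, and $u\le1$. So $u(\Phi)$ is a supermartingale up to $\varsigma$. It equals one upon failure, which proves the first bound in (9).

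For the second bound, use (6) and $(m+1)(a_{m+1}-a_m)=I-a_m$. At an active history, $m+1$ times the expected increment of $r_m-C_2a_m$ is at most
$$7+Q\Omega-h_m-C_2\Pr[I=1].$$
This is nonpositive if $h_m>\bar h$. Otherwise, the claim and Lemma 1.i give $\Pr[I=1]\ge\frac12e^{-\bar h-\Omega-1}$, and it is again nonpositive. Optional stopping, $h_\varsigma\le r_\varsigma$ and $a_\varsigma\le\kappa+1/m_1$ complete the proof of (9).

**Step 4: the induction step.** Take an active history at date $m$ with $h_m\le\bar h$, and assume the claim at later dates. After a win at price gap $x$, (6) and (8) give
$$r_{m+1}\le r_m+\frac{\nu+3+Q\Omega}{m_1},\qquad\Phi_{m+1}\ge\theta-bx-\Gamma-3 .$$
Unless speculation then fails, the noun pays at least $(1-h_\varsigma/\nu)^+\in[0,1]$ by date $m_2$. Applying (9) at date $m+1$, and then (5), we obtain
$$w(x)\le r_m+\varepsilon/4+\nu\,u(\theta-bx-\Gamma-3).$$
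The last term is negligible on average, because
$$\nu\,\mathbb E[u(\theta-bX_1-\Gamma-3)]\le\nu\big(C_1e^{-\theta}+n^{-2}+\Pr[X_2>\sqrt n]\big)=o(1).$$
Suppose that $\beta>r_m+\varepsilon$. By (2), switching to the gap $r_m+\varepsilon/2$ raises $\nu$ times the payoff by at least
$$\frac\varepsilon4\Pr[r_m+\varepsilon/2<X_1\le r_m+\varepsilon]-o(1).$$
Since $0\le r_m\le\bar h+\Omega$, Lemma 1.i bounds this probability below by a positive constant. The switch is therefore profitable, and the claim follows.

**Step 5: reaching an active history.** Consider the event that $Nh_N+\sum(X_2+3)\le7m_1$, where the sum runs over the auctions up to date $m_1$. It depends only on valuations, and its probability tends to one as $m_1\to\infty$. On this event, either a fork has occurred by date $m_1$, or (b) gives
$$h_{m_1}\le7+\sum_{j<m_1}\frac{j+1}{m_1}s_j .$$
By the definition of $\psi$ and (7),
$$\psi_{m_1}\le K'-\eta(\Lambda\ln2-1)+b(1+2/Q)\sum_{j=m_1}^{m_2-1}s_j .$$
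With $\omega_i\le\Omega$ and (4), these bounds imply $bh_{m_1}+\psi_{m_1}\le-1$, so $\Phi_{m_1}\ge m_1$. By (9), a fork follows with probability at least $1-u(m_1)$. Since $m_1$ can be taken arbitrarily large, the design is vulnerable. ∎

### B.5 Proof of Proposition 1

**Part i.** For fixed $b\in(0,1)$ and uniformly in $\beta$,
$$\mathbb E[(1-I)e^{b(x-\beta)}]\le e^{-\Gamma_{\rm path}(b)}+o(1),\qquad\Pr[I=0]\,e^{b(\mu-\beta)}\le e^{-\Gamma_{\rm cap}(b)}+o(1).\tag{10}$$
For bounded $\beta$, this follows from Lemma 1. The left sides are also at most $e^{-b\beta/2}+2e^{-\gamma\beta/8}$ and $e^{b(3-\beta)}$, respectively, which covers all $\beta$ above a large constant.

For a design of cost at most $\tau$, define
$$s_m=\frac{\nu\,[\,1-c+k_m(S_N+m)\,]}{m+1}.\tag{11}$$
Since $(S_N+m)/(m+1)\to1$ as $m\to\infty$, these numbers satisfy the assumption of Lemma 4.

Take $b=1/(e^{2+\tau}-1)$ and $K+b\tau<\Gamma<\Gamma_{\rm cap}(b)$, which Lemma 3.ii permits. Let $U_m=\nu(\hat S_m-S_m)^+$. By regularity, $S-z_m(S)$ is nondecreasing and 1-Lipschitz, so $U_{m+1}\le(U_m+x-\mu)^+$. Define
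$$mh_m=\nu(m+S_N-c\hat S_m)+b^{-1}\ln(n+e^{bU_m}).$$
The first term is nonnegative and the second exceeds $U_m$, which gives (a).

From one date to the next, the first term grows by at most $\mu+(m+1)s_m$. With $\alpha=e^{bU_m}/(n+e^{bU_m})$, the second grows by at most
$$b^{-1}\ln\big[\alpha e^{b(x-\mu)}+(1-\alpha)(1+1/n)\big].$$
Thus (b) holds for large $n$ if we define $\tilde x$ by
$$e^{b\tilde x}=\alpha e^{bx}+(1-\alpha)(1+1/n)e^{b\mu}.$$
The weight $\alpha$ is known at date $m$. So (c) follows from (10) and $\Gamma<\Gamma_{\rm cap}(b)<\Gamma_{\rm path}(b)$. Lemma 4 applies.

**Part ii.** We may assume that $\kappa N$ exceeds a large constant, since otherwise the bound is trivial for large $C$. Put
$$D_m=\kappa m-A_m,\qquad L=\lceil1/\kappa\rceil\le1+(\ln n)/K .$$
A fork requires $D_m\le0$. If $D_m\ge1$, a speculator's win followed by $L$ nouner wins causes no fork and leaves $D\ge1$.

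Starting from any date, let $W_l$ count the auctions among the next $l$ that have $X_1>\ln n$. Each does so independently with probability at most $n^{-\gamma}$. For $y\ge0$,
$$\Pr[\exists l:W_l>\kappa l]\le n^{-\gamma}/\kappa=o(1),\qquad\Pr[\exists l:W_l>\kappa l+y]\le e^{-y}.\tag{12}$$
These are the maximal inequalities for the reverse martingale $W_l/l$ and for $e^{W_l-\kappa l}$, which is a supermartingale once $2n^{-\gamma}\le\kappa$.

Choose $\beta'\in(0,2+\tau)$ and $K_1$ with $-\ln(1-e^{-\beta'})<K_1<K$. Under the cap, $S_m\le(m-1)R+1$ for $m>N$. Moreover,
$$\nu(1-cR)=\frac{\tau+c\mu}{1+\sigma}\to2+\tau.\tag{13}$$
Hence $g_m\ge\beta'$ for all $m>N$. Payments are thus at most one, and every equilibrium bid has $\beta\ge\beta'$ by Lemma 2.i.

Call a history *calm* if $D_m\ge1$. We show by backward induction that optimal bids at calm histories have $\beta\ge\ln n$. Suppose that the speculator wins at a calm history. With probability at least $e^{-K_1L}$, the next $L$ auctions all have $X_1\le\beta'$. Nouners win them, so the history is calm again, unless the game has already ended without a fork. By the induction hypothesis and (12), it then stays calm with probability at least $1/2$.

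Conditional on her win, there is therefore no fork with probability at least $\frac12e^{-K_1L}$. This exceeds $n^{-\rho}$ for fixed $\rho\in(K_1/K,1)$ and large $n$. Lemma 2.ii completes the induction.

Finally, $D_N=\kappa N$. By (12), play ever leaves the calm histories with probability at most $e^{1-\kappa N}$. ∎

### B.6 Proof of Proposition 2

**Part i.** By continuity of $\Gamma_{\rm path}$, we can choose $b\in(0,1)$ and $K+b\tau<\Gamma<\Gamma_{\rm path}(b)$. Put $mh_m=\nu(m+S_N-cS_m)$ and $\tilde x=x$, and define $s_m$ by (11). Since $S_m\le S_N+m$, condition (a) holds, and
$$(m+1)h_{m+1}-mh_m=\nu(1-c)+cx+\nu ck_mS_m\le x+(m+1)s_m .$$
This is (b), and (c) follows from (10). Lemma 4 applies.

For part ii, we need a drift estimate.

**Lemma 5 (Drift).** *Let $0<d\le1\le\bar\xi$, $0\le r\le\bar\xi$, $0\le\sigma\le d/(\bar\xi+1)$ and $\lambda=d/\bar\xi^2$. Suppose that, from date $m$ until a bounded stopping time, an adapted process $y_j\ge0$ satisfies*
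$$(j+1)y_{j+1}\ge(j-\sigma)y_j+\xi_{j+1},$$
*where $\xi_{j+1}\in[0,\bar\xi]$ has conditional mean at least $r+2d$. Then $y$ falls below $r$ by that time with probability at most $e^{-\lambda m(y_m-r)}+e^{-\lambda m}/(1-e^{-\lambda})$.*

*Proof.* Let $Z_j=j(y_j-r)$. Hoeffding's lemma [9] gives $\mathbb E[e^{-\lambda(\xi-\mathbb E\xi)}]\le e^{\lambda^2\bar\xi^2/8}$. So the conditional mean of $e^{-\lambda Z_{j+1}}$ is at most $e^{-\lambda(Z_j-\sigma y_j+d)}$. This is at most $e^{-\lambda Z_j}$ if $y_j\le r+1$, and at most $e^{-\lambda j}$ otherwise. Hence $e^{-\lambda Z_j}+\sum_{i\ge j}e^{-\lambda i}$ is a nonnegative supermartingale, and the maximal inequality applies. ∎

**Part ii.** We keep $D_m$, $L$ and (12) from B.5, and again assume that $\kappa N$ exceeds a large constant. For $m>N$, we have $S_m\le m$. So payments are at most one, $g_m\ge0$, and
$$(m+1)g_{m+1}=(m-\sigma)g_m+cx+\tau.\tag{14}$$
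Take $b_*,\beta_*$ from Lemma 3. Since $\beta_*<2+\tau$, Lemma 1 gives constants $B\ge\beta_*+3$ and $d\in(0,0.1)$ such that, for large $n$,
$$c\,\mathbb E[\min\{X_2,B\}]+\tau\ge\beta_*+2d,\qquad c\,\mathbb E[\min\{X_1,B\}]\ge\tfrac34+2d.\tag{15}$$
Put $C_3=2Be^B$. We always apply Lemma 5 with this $d$ and with $\bar\xi=B+C_3+\tau$.

For $\varepsilon\in(0,0.1)$, let
$$\beta'=\beta_*-5\varepsilon,\quad\bar x'=\bar x(\beta',b_*),\quad\chi_1=(\beta_*-\tau-\bar x')^++3\varepsilon,\quad\chi_2=\bar x'-\varepsilon .$$
Choose $K_1\in(K_{\rm path}(\tau),K)$. By (3) and continuity, we can fix $\varepsilon$ so small that
$$\chi_1+H(\beta',b_*)-b_*(\beta'-\bar x'-\varepsilon)<K_1.\tag{16}$$

**Step 1: bids cannot run far ahead of the treasury.** We show that if $m>N$ and $g_m\ge\beta_*-\varepsilon$, then every optimal bid has
$$\beta\ge\max\{\beta_*-4\varepsilon-C_3\kappa,\ 1/2\}.\tag{17}$$
After a win at any price, (14) gives $g_{m+1}\ge\beta_*-2\varepsilon>1$. We apply Lemma 5 twice from date $m+1$.

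First take $y=g+C_3a$, $\xi=c\min\{x,B\}+C_3I+\tau$ and $r=\beta_*-3\varepsilon$. The mean of $\xi$ is at least $\beta_*+2d$ for every bid. For $\beta\ge B$, this follows from (1) and (15). For $\beta<B$, it follows from $C_3\Pr[I=1]\ge B$. Second, take $y=g$, $\xi=c\min\{X_1,B\}$ and $r=3/4$.

It follows that any later fork has
$$g\ge\max\{\beta_*-3\varepsilon-C_3(\kappa+1/N),\ 3/4\},$$
except on an event whose probability tends to zero as $N\to\infty$, uniformly in $n$. The gap of the discounted payment is always nonnegative. It is at least $g$ at a fork, and it equals $\nu$ without one. So $w(x)$ is at least the right side of (17), and Lemma 2.i applies.

Now call a history at a date $m>N$ *calm* if $D_m\ge1$ and $Z_m:=m(g_m-\beta_*)\ge0$. By (14),
$$Z_{m+1}=(1-\sigma/m)Z_m+cx+\tau-(1+\sigma)\beta_*.\tag{18}$$
We prove by backward induction that optimal bids at calm histories have $\beta\ge\ln n$.

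**Step 2: calm persists.** Suppose that the assertion holds from date $m$ on, and start at a calm history at that date. While histories are calm, $x\ge\min\{X_2,B\}$. So Lemma 5 applies, until calm ends, with
$$y=g,\qquad\xi=c\min\{X_2,B\}+\tau,\qquad r=\beta_*.\tag{19}$$
With probability at least $e^{-B}$, the next auction has $X_2\ge B$, and then $Z_{m+1}\ge1$. Given this, calm ends with $Z<0$ with probability at most $e^{-\lambda}+e^{-\lambda N}/(1-e^{-\lambda})$, which is bounded away from one. By (12), calm ends with $D<1$ with probability $o(1)$. Hence play stays calm to the end with probability at least a constant $p_0>0$.

**Step 3: calm returns after a win.** At a calm history, consider a bid with $\beta<\ln n$, and condition on its winning. Let $\mathcal E$ be the event that:

- the winning price gap is at least $\chi_1L$;
- the next $L$ auctions all have $X_1\le\beta'$;
- in those auctions, $\sum\min\{X_2,\beta'\}\ge\chi_2L$.

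If necessary, we draw valuations beyond the last date to define $\mathcal E$.

Suppose first that $\kappa\le\kappa_0$, where $\kappa_0\le\varepsilon/C_3$ is a sufficiently small constant. Then $L$ is large, so
$$(\chi_1+\chi_2)L\ge(\beta_*+\varepsilon-\tau)(L+1).\tag{20}$$
We have $g_{j+1}\ge(1-2/j)g_j$, and $(L+1)/N\le3/(\kappa N)$ is small. Thus $g\ge\beta_*-\varepsilon$ throughout these auctions, and all bids in them have gap at least $\beta'$ by (17).

On $\mathcal E$, nouners therefore win all $L$ auctions, and the $L+1$ price gaps sum to at least $(\chi_1+\chi_2)L$. When (18) is iterated, every product of the factors $1-\sigma/j$ lies in $[1-\sigma,1]$. By (20), the final value of $Z$ is at least
$$(L+1)\big[(1-\sigma)c(\beta_*+\varepsilon)-(1+\sigma)\beta_*\big],$$
which is positive for large $n$. So the history is calm again, unless the game has ended without a fork.

It remains to bound $\Pr[\mathcal E]$. By Lemma 1.i, the first condition has conditional probability at least $e^{-(1+o(1))\chi_1L}$. Under the probability measure proportional to $e^{b_*x}\pi_{\beta'}$, the mean of $L$ independent draws lies within $\varepsilon$ of $\bar x'$ with probability at least $1/2$, because $L$ is large. Undoing this change of measure and using Lemma 1.iii, the other two conditions have probability at least
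$$\tfrac12\exp\big(-L\,[H(\beta',b_*)-b_*(\beta'-\bar x'-\varepsilon)+o(1)]\big).$$
They are independent of the first. By (16), $\Pr[\mathcal E]\ge\frac12e^{-K_1L}$.

If $\kappa>\kappa_0$, define $\mathcal E$ instead with $\beta'=1/2$, $\chi_1=2(\beta_*+\varepsilon)$ and $\chi_2=0$. Then (17) and (20) restore calm in the same way. Since $L$ is now bounded, $\Pr[\mathcal E]$ is at least a positive constant.

In both cases, Step 2 shows that, conditional on the win, there is no fork with probability at least $p_0\Pr[\mathcal E]\ge n^{-\rho}$, for fixed $\rho\in(K_1/K,1)$ and large $n$. Lemma 2.ii completes the induction.

**Step 4: the start.** Since $S_{N+1}\le NR+1$, (13) and (15) give $Z_{N+1}\ge dN-\beta_*$. Also $D_{N+1}\ge\kappa N-1$. By (12) and Lemma 5 with (19), calm ever ends with probability at most
$$e^{2-\kappa N}+e^{-\lambda(dN-\beta_*)}+\frac{e^{-\lambda N}}{1-e^{-\lambda}}\le Ce^{-\kappa N/C}.\qquad∎$$

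### B.7 Proofs of Corollaries 1 and 2

An exponentially decaying path has $\sum_mk_m<\infty$, so its cost is zero when $c=1$. Corollary 1 follows from Propositions 2.i and 1.ii at $\tau=0$, together with Lemma 3.iii.

For Corollary 2, the proofs of deterrence use discounting only through the fact that it cannot raise a payment. In Lemma 4, a delay of $l$ periods only replaces $\delta^{m_2}$ by $\delta^{m_2+l}$ in (5). ∎

### B.8 Proof of Proposition 3

The reference trajectory is $\hat S_m=m\bar p$, so the cost is zero. We may assume that $N$ is large. Choose $v_0,d>0$ with $\Pr[Y_1<v_0]\le\kappa/4$ and $\Pr[Y_1-Y_2<d]\le\kappa/4$. Put $\varepsilon=\min\{\kappa d/8,\bar p/2\}$.

Call date $j$ *typical* if, among the auctions up to that date:

- at most $\kappa j/2$ have $Y_1<v_0$;
- at most $\kappa j/2$ have $Y_1-Y_2<d$;
- $S_N+\sum Y_2\ge(\bar p-\varepsilon)j$.

Let $\mathcal B_m$ be the event that some date $j\ge m$ is not typical. A sum of $l$ independent $[0,1]$-valued variables deviates from its mean by $y$ or more in a given direction with probability at most $e^{-2y^2/l}$ [9]. Hence $\Pr[\mathcal B_m]\le C_0e^{-m/C_0}$ for a constant $C_0$.

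Once the rule is triggered, the next treasury is at most one, so the rule stays triggered. Suppose that a fork occurs at date $j+1$ and that $j$ is typical. Then $A_j\ge\kappa j-1$. Every price is at least $Y_2$, and speculators pay $Y_1$. If the rule was not triggered before date $j$, then
$$S_j\ge(\bar p-\varepsilon)j+d(\kappa j/2-1)>(\bar p+\varepsilon)j,$$
so it is triggered at date $j$. In either case, the fork pays at most $1/N\le v_0/2$ per noun. No fork pays more than one.

Let $\mathcal W_m$ be the event that the speculator bidding after date $m$ wins at a price of at least $v_0$. She could truncate her bid at $v_0$, so her expected profit on $\mathcal W_m$ is nonnegative. Her redemption payment is at most $v_0/2+\mathbf 1_{\mathcal B_m}$. Therefore $(v_0/2)\Pr[\mathcal W_m]\le\Pr[\mathcal B_m]$.

Summing over $m\ge N$, we find that, with probability at least $1-Ce^{-N/C}$, all dates are typical and no $\mathcal W_m$ occurs. In that case $A_j\le\kappa j/2$ for all $j$, and there is no fork. ∎
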